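# On the path of the conjugate-gradient iterates when the spectrum has a gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the conjugate-gradient method, in exact arithmetic, for a symmetric positive definite matrix whose small eigenvalues are at most $\epsilon$ times the least of its large eigenvalues, $0<\epsilon\le1$. Forsgren showed that the error components of the large eigenvalues follow the iterates of a problem from which the small eigenvalues have been removed. We find the best constant in his bound, and we extend his description to all components and all iterations.

The polygon through the iterates stays within $5\sqrt\epsilon$ times the initial Euclidean error of the polygon obtained by solving first for the large eigenvalues and then, separately, for the small ones. The bound is independent of the dimension and of the conditioning of the two groups. For the iterates themselves, the worst relative distance to this polygon is $(\frac12+o(1))\sqrt\epsilon$ as $\epsilon\to0$. For $\epsilon\le1/4$, the components of the small eigenvalues satisfy a bound of order $\epsilon$ times a logarithm, and the logarithm is necessary. For any number of groups separated by such gaps, the bound on the polygon holds with $10\sqrt\epsilon$.

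**Key words.** conjugate-gradient method, spectral gap, ill-conditioning, orthogonal polynomials

**AMS subject classifications.** 65F10, 65F22, 65K05

## 1. Introduction

Solving a linear system with a symmetric positive definite $n\times n$ matrix $H$ amounts to minimizing a strictly convex quadratic function. If the error is taken as the variable and expressed in an orthonormal basis of eigenvectors, the problem reads
$$\underset{v\in\mathbb R^n}{\text{minimize}}\quad \tfrac12\sum_{i=1}^n\lambda_iv_i^2, \tag{1.1}$$
where $H=\operatorname{diag}(\lambda)$ and $\lambda_1\ge\dots\ge\lambda_n>0$. From an initial error $\xi=\xi^{(0)}$, the conjugate-gradient method of Hestenes and Stiefel [8] generates the minimizers $\xi^{(k)}$ of (1.1) on $\xi+\operatorname{span}\{H\xi,\dots,H^k\xi\}$. Exact arithmetic is assumed throughout.

Our subject is the case where the spectrum has a gap,
$$\lambda_{r+1}\le\epsilon\lambda_r,\qquad 1\le r<n,\quad 0<\epsilon\le1. \tag{1.2}$$
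For $v\in\mathbb R^n$, write $v=v_L+v_S$, where $v_L$ keeps the first $r$ components of $v$ and is zero elsewhere. Let $\bar\xi^{(k)}$ be the iterates started from $\xi_L$, and let $n_r$ be the first $k$ with $\bar\xi^{(k)}=0$. Forsgren [7, Theorem 5.1] proved that if $\epsilon n_r\le1$, then, in the Euclidean norm,
$$\|\xi_L^{(k)}-\bar\xi^{(k)}\|^2\le\epsilon\|\xi_S\|^2\quad\text{for all }k. \tag{1.3}$$
For $k\le n_r$, he also bounded $\xi_S^{(k)}-\xi_S$ in terms of the reciprocal of the least singular value of a scaled Vandermonde matrix [7, Corollary 5.1]. That factor can be arbitrarily large, and the later behavior of $\xi_S^{(k)}$ is not described there.

We first replace $\epsilon$ in (1.3) by the best constant, which is $\epsilon(1-\epsilon)^2/4$ for $\epsilon\le1/3$ and $1/27$ otherwise, and we remove the condition $\epsilon n_r\le1$.

Our main result concerns the whole run. Join consecutive iterates by line segments. Under (1.2) alone, this polygon is within $5\sqrt\epsilon\|\xi\|$ of the polygon that first follows the method from $\xi_L$ with $\xi_S$ held fixed, and then follows the method from $\xi_S$. If $\epsilon\le1/4$ and $\xi_S\ne0$, the last $n-r$ components of the two polygons differ in norm by at most $\delta\|\xi_S\|$, where
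$$\delta=\epsilon\left(7+2\log\frac{\|\xi\|}{\epsilon\|\xi_S\|}\right). \tag{1.4}$$
Thus the interaction between the two groups does not accumulate, however many iterations are needed.

Much of the literature on spectral gaps estimates the size of the error or the number of iterations. See Axelsson [1], Axelsson and Lindskog [2], van der Sluis and van der Vorst [17] and, for several clusters, Soliman, Cumaru and Heinlein [15]. Results on the iterates, Krylov subspaces or polynomials themselves have used more information on the data. The bounds of Jia [11] involve the decay of the singular values and ratios of coefficients of the right-hand side. Those of Finocchio and Krivobokova [6] rest on the stability of the Krylov subspace, and Ding and Trogdon [5] expand around a regular limiting spectral measure. The polygon through the iterates was studied by Hucker and Reiß [9], and Hucker, Reiß and Stark [10] compared its statistical risk with that of gradient flow. The closest result to ours is (1.3). We know of no earlier sharpening of it, and of no earlier description of the full path that is uniform in the data.

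Section 2 defines the path, and Section 3 collects properties of the associated polynomials. Section 4 provides the tools for passing to the problem with only the small eigenvalues. The main results are in Section 5. Their sharpness is shown in Section 6, and Section 7 concludes.

## 2. Background

Let $\langle u,v\rangle_H=u^THv$ and $\|v\|_H^2=v^THv$. For an arbitrary starting vector $u$, let $\mathcal K_k(u)=\operatorname{span}\{Hu,\dots,H^ku\}$. The $k$th iterate is the vector $u^{(k)}\in u+\mathcal K_k(u)$ such that
$$\langle u^{(k)},z\rangle_H=0\quad\text{for all }z\in\mathcal K_k(u). \tag{2.1}$$
Put $s_k(u)=\|u^{(k)}\|_H^2$. Let $N(u)$ be the number of elements of the set $\{\lambda_i:u_i\ne0\}$, so that $n_r=N(\xi_L)$. The argument $u$ is omitted when it is clear.

We use the following classical facts; see [8] and [16, Section 3.3].

- We have $s_0>s_1>\dots>s_N=0$ and $\|u^{(k)}\|\le\|u\|$.
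- For $k\le N$, we have $u^{(k)}=P_k(H)u$, where $P_k$ has degree $k$ and $P_k(0)=1$.
- The zeros of $P_k$ are real and simple, and they lie in the convex hull of $\{\lambda_i:u_i\ne0\}$. The zeros of $P_{k-1}$ and $P_k$ interlace strictly.

Define the *path* $\Gamma_u:[0,\infty)\to\mathbb R^n$ by
$$\Gamma_u\big(\theta s_{k-1}+(1-\theta)s_k\big)=\theta u^{(k-1)}+(1-\theta)u^{(k)},\qquad 0\le\theta\le1,\quad 1\le k\le N, \tag{2.2}$$
and by $\Gamma_u(s)=u$ for $s\ge s_0$. The method traverses the path as $s$ decreases. We say that $\Gamma_u(s)$ is *on edge $k$* if $1\le k\le N$ and $s_k\le s\le s_{k-1}$. The interpolation is that of [9]. The choice of parameter is suggested by the length coordinate of a Stieltjes string [12], although no theory of strings is needed.

For $\theta<1$, the *polynomial of the point* (2.2) is $\phi=\theta P_{k-1}+(1-\theta)P_k$. For $s\ge s_0$ it is $\phi=1$. In both cases $\Gamma_u(s)=\phi(H)u$. In the first case, $\phi$ has degree $k$ and $k$ simple positive zeros, because its signs alternate at $0$, at the zeros of $P_{k-1}$ and at $+\infty$; compare [9, Lemma 4.5].

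By (2.1), the steps $u^{(k-1)}-u^{(k)}$ are $H$-orthogonal, with squared $H$-norms $s_{k-1}-s_k$. The vector $\Gamma_u(s)$ is the sum of these steps, each multiplied by the fraction of $[s_k,s_{k-1}]$ that lies below $s$. Together with $\|u^{(k)}\|\le\|u\|$, this gives
$$\|\Gamma_u(s)-\Gamma_u(s')\|_H^2\le|s-s'|,\qquad \|\Gamma_u(s)\|_H^2\le\min\{s,\|u\|_H^2\},\qquad \|\Gamma_u(s)\|\le\|u\|. \tag{2.3}$$

We will compare $\Gamma_\xi$ with the *decoupled path*
$$\eta(s)=\Gamma_{\xi_L}\big((s-E)_+\big)+\Gamma_{\xi_S}(s),\qquad E=\|\xi_S\|_H^2, \tag{2.4}$$
where $t_+=\max\{t,0\}$. For $s\ge E$, this is the polygon through the points $\bar\xi^{(k)}+\xi_S$. For $s\le E$, it is the path started from $\xi_S$.

An example from [7, Table 4] shows why paths must be compared, rather than iterates. Let $\lambda=(2,1.5,1,0.1,0.01)^T$, $\xi=(1,1,1,10,10)^T$ and $r=3$. In the last two coordinates, the first edge of $\Gamma_{\xi_S}$ runs from $(10,10)$ to about $(-0.090,8.991)$, along the line $v_5=9+v_4/10$. In these coordinates, the second and third iterates in Table 1 are close to the edge but not to either of its endpoints.

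| $k$ | $\xi_4^{(k)}$ | $\xi_5^{(k)}$ | $9+\xi_4^{(k)}/10$ |
|---|---|---|---|
| 1 | 9.3379 | 9.9338 | 9.9338 |
| 2 | 7.0207 | 9.6896 | 9.7021 |
| 3 | 1.4241 | 9.0454 | 9.1424 |

Table 1: Iterates reported in [7], compared with the first edge of $\Gamma_{\xi_S}$.

## 3. Properties of the interpolated polynomials

The first lemma lets us recognize a point of the path without knowing the neighboring iterates.

**Lemma 3.1.** *Let $s>0$, $k\ge1$ and $v\in u+\mathcal K_k(u)$. Then $\Gamma_u(s)$ is on edge $k$ and equals $v$ if and only if*
$$\langle v,q(H)u\rangle_H=s\,q(0)\quad\text{for all polynomials $q$ of degree at most }k-1, \tag{3.1a}$$
$$\|v\|_H^2\le s. \tag{3.1b}$$
*In that case, every polynomial $q$ of degree $k-1$ with $q(0)=1$ and only real positive zeros satisfies*
$$\langle v,Hq(H)u\rangle_H\ge0. \tag{3.2}$$

**Proof.** If $k>N$, then (3.1a) fails for $q=P_N$, so we may assume $k\le N$. The conditions (3.1a) with $q(0)=0$ say that $v$ is $H$-orthogonal to $\mathcal K_{k-1}(u)$. The points of $u+\mathcal K_k(u)$ with this property form the line $v=\theta u^{(k-1)}+(1-\theta)u^{(k)}$, $\theta\in\mathbb R$. On this line,
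$$\langle v,u\rangle_H=s_k+\theta(s_{k-1}-s_k),\qquad \|v\|_H^2=s_k+\theta^2(s_{k-1}-s_k).$$
The condition (3.1a) for $q=1$ sets the first expression equal to $s$. Then (3.1b) is equivalent to $0\le\theta\le1$, which proves the equivalence.

For (3.2), note that $q$ and $P_{k-1}$ have leading coefficients of the same sign. Hence $q=cP_{k-1}+\tilde q$, where $c>0$ and $\tilde q$ has degree at most $k-2$. By (2.1), the left-hand side of (3.2) equals $\theta c\|Hu^{(k-1)}\|^2$. ∎

We also need the familiar basis of Ritz vectors.

**Lemma 3.2.** *Let $1\le k\le N(u)$, and let $\zeta_1,\dots,\zeta_k$ be the zeros of $P_k$. Put $q_l(\lambda)=P_k(\lambda)/(1-\lambda/\zeta_l)$ and $y_l=Hq_l(H)u$. Then $y_1,\dots,y_k$ is an orthogonal basis of $\mathcal K_k(u)$, and $y_l^THy_m=\zeta_l\,y_l^Ty_m$ for all $l$ and $m$.*

**Proof.** We have $y_l-Hy_l/\zeta_l=Hu^{(k)}$, which is orthogonal to $y_m$ by (2.1). This gives the identity, and symmetry gives $(\zeta_l-\zeta_m)y_l^Ty_m=0$. Finally, $y_l\ne0$ because $q_l$ has fewer than $N(u)$ zeros. ∎

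The next lemma relates $s$ to the location of the zeros. For $m=1$ it is a variant of an inequality of Nemirovskii [14]; see also [9, Proposition 4.6 and Lemma 4.7].

**Lemma 3.3.** *Let $s>0$, and let the polynomial $\phi$ of $\Gamma_u(s)$ have zeros $\zeta_1<\dots<\zeta_k$. Let $1\le m\le k$ and $T_m=\sum_{l>m}1/\zeta_l$. If $q$ has degree $m-1$, $q(0)=1$, and all its zeros lie in $(0,\zeta_m]$, then*
$$s\le\sum_{i:\,\lambda_i<\zeta_m}\lambda_i\,q(\lambda_i)^2e^{-2\lambda_iT_m}u_i^2.$$

**Proof.** Let $F_m(\lambda)=\prod_{l>m}(1-\lambda/\zeta_l)$. Since $qF_m$ has degree $k-1$, (3.1a) gives
$$s=\sum_{i=1}^n\lambda_i\phi(\lambda_i)q(\lambda_i)F_m(\lambda_i)u_i^2.$$
The product $\phi qF_m=F_m^2\,q\prod_{l\le m}(1-\lambda/\zeta_l)$ is nonpositive for $\lambda\ge\zeta_m$. Discard these terms, and apply the Cauchy–Schwarz inequality and (3.1b) to the others. This yields
$$s\le\sqrt s\,\Big(\sum_{i:\,\lambda_i<\zeta_m}\lambda_iq(\lambda_i)^2F_m(\lambda_i)^2u_i^2\Big)^{1/2}.$$
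The result follows, since $0\le F_m(\lambda)\le e^{-\lambda T_m}$ on $[0,\zeta_m]$. ∎

We will use a standard choice of $q$. Let $C_p$ be the Chebyshev polynomial of the first kind of degree $p$. For $p=2m-1$ and $b>0$, put
$$Q_{m,b}(\lambda)=(-1)^{m-1}\frac{C_p(\sqrt{\lambda/b})}{p\sqrt{\lambda/b}}.$$
This polynomial has degree $m-1$, takes the value $1$ at zero, and has all its zeros in $(0,b)$. Since $|C_p|\le1$ on $[-1,1]$ and $0<C_p(x)\le2^{p-1}x^p$ for $x\ge1$,
$$\lambda Q_{m,b}(\lambda)^2\le\frac b{p^2}\quad(0\le\lambda\le b),\qquad \lambda Q_{m,b}(\lambda)^2\le\frac b{4p^2}\Big(\frac{4\lambda}b\Big)^p\quad(\lambda\ge b). \tag{3.3}$$

## 4. A reduced problem for the later iterations

We will split the polynomial of a point into a factor with large zeros and a factor with small zeros, and absorb the former in the starting vector. Splittings by Ritz values go back at least to [17]. To compare vectors in this way, we need to know how the path responds when the components of the starting vector are rescaled.

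Exponential rescaling of spectral weights is the mechanism behind the Toda flow [13] and isospectral flows of strings [3]. With the parameter $s$, the speed of the resulting motion is given by an identity that involves no condition number.

**Lemma 4.1.** *Let $G$ be a real diagonal matrix and $s>0$. Put $u(\tau)=e^{\tau G}u$ and $v(\tau)=\Gamma_{u(\tau)}(s)$. Then $v$ is continuous and piecewise analytic on $[0,1]$. Except at finitely many points,*
$$\|v'(\tau)\|=\|Gv(\tau)\|.$$

**Proof.** The number $N(u(\tau))$ is constant. For $k\le N$, the coefficients of $P_k$ solve a nonsingular linear system that depends analytically on $\tau\in\mathbb R$. Hence they are analytic, and so is $s_k(u(\tau))$. Each function $s_k(u(\tau))-s$ therefore vanishes identically or has finitely many zeros in $[0,1]$.

We can thus divide $[0,1]$ into finitely many closed intervals, on each of which either $s\ge s_0(u(\tau))$ or $v(\tau)$ is on a fixed edge $k$. In the first case $v=u(\tau)$ and $v'=Gv$.

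In the second case, (2.2) gives $v=\phi_\tau(H)u(\tau)$, where $\phi_\tau$ is analytic in $\tau$, has degree at most $k$ and satisfies $\phi_\tau(0)=1$. Since $G$ commutes with $H$,
$$v'-Gv=(\partial_\tau\phi_\tau)(H)u(\tau)\in\mathcal K_k(u(\tau)).$$
By (3.1a), the numbers $v^TH^lu(\tau)$, $l=1,\dots,k$, equal $s,0,\dots,0$. Differentiating them shows that $v'+Gv$ is orthogonal to $\mathcal K_k(u(\tau))$. Consequently $(v'+Gv)^T(v'-Gv)=0$, which is the assertion. ∎

Multiplying $H$ by a positive constant leaves the iterates unchanged and only rescales $s$. *In the rest of this section we assume (1.2) with $\lambda_r=1$ and $\epsilon\le1/4$.* The next lemma removes the large eigenvalues when the polynomial has no large zeros.

**Lemma 4.2.** *Let $s>0$, and let $v=\Gamma_w(s)$ be on edge $j$. Suppose that $v=R(H)w$, where $R$ has degree $j$, $R(0)=1$, and all zeros of $R$ lie in $(0,1)$. Then*
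$$s\le s_{j-1}(w_S),\qquad \|v_L\|_H^2\le\tfrac14s_{j-1}(w_S),\qquad \|v_S-\Gamma_{w_S}(s)\|\le\|Hv_S\|.$$

**Proof.** Call $q$ *admissible* if it has degree $j-1$, $q(0)=1$, and all its zeros lie in $(0,\epsilon]$. For such $q$ we have $Rq\le0$ on $[1,\infty)$. Hence (3.1a) gives
$$\langle v_S,q(H)w_S\rangle_H-s=\sum_{i\le r}\lambda_i|R(\lambda_i)q(\lambda_i)|w_i^2\ge0. \tag{4.1}$$

Let $\hat P_l$ be the polynomials of the iterates started from $w_S$, and let $\hat N=N(w_S)$. If $j>\hat N$, then $q=\hat P_{\hat N}\cdot(1-\lambda/\epsilon)^{j-1-\hat N}$ is admissible and $q(H)w_S=0$, which contradicts (4.1). Thus $j\le\hat N$. The choice $q=\hat P_{j-1}$ now gives
$$\|v_L\|_H^2+\|v_S\|_H^2\le s\le\|v_S\|_H\sqrt{s_{j-1}(w_S)}.$$
The first assertion follows because $\|v_S\|_H\le\sqrt s$. The second follows by subtracting $\|v_S\|_H^2$ and maximizing over $\|v_S\|_H$.

Since $v_S\in w_S+\mathcal K_j(w_S)$, we also have $s_j(w_S)\le\|v_S\|_H^2\le s$. Therefore $\Gamma_{w_S}(s)$ is on edge $j$, and $d=v_S-\Gamma_{w_S}(s)$ belongs to $\mathcal K_j(w_S)$.

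Let $q$ be admissible and put $y=Hq(H)w_S$. By (3.1a) for $\Gamma_{w_S}(s)$, the left-hand side of (4.1) equals $d^Ty$. Using $\lambda_i\ge1$ for $i\le r$, and then (3.2) for $v$, we obtain
$$0\le d^Ty\le\sum_{i\le r}\lambda_i^2|R(\lambda_i)q(\lambda_i)|w_i^2\le(Hv_S)^Ty.$$
By Lemma 3.2, $\mathcal K_j(w_S)$ has an orthogonal basis $y_1,\dots,y_j$ consisting of such vectors $y$. Bessel's inequality gives
$$\|d\|^2=\sum_{l=1}^j\frac{(d^Ty_l)^2}{\|y_l\|^2}\le\sum_{l=1}^j\frac{((Hv_S)^Ty_l)^2}{\|y_l\|^2}\le\|Hv_S\|^2. \qquad ∎$$

It remains to control the large zeros. If the polynomial of $\Gamma_\xi(s)$ has zeros $\zeta_1<\dots<\zeta_k$, put
$$F(\lambda)=\prod_{l:\,\zeta_l\ge1}\Big(1-\frac\lambda{\zeta_l}\Big),\qquad T=\sum_{l:\,\zeta_l\ge1}\frac1{\zeta_l}. \tag{4.2}$$
Since $-\log(1-x)\le\frac43x$ for $0\le x\le\frac14$,
$$0\le-\log F(\lambda)\le\tfrac43T\lambda\qquad(0\le\lambda\le\epsilon). \tag{4.3}$$
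The sum $T$ may become large during a long run. The following lemma shows that its growth is offset by the decrease of $\sqrt s$.

**Lemma 4.3.** *Let $\xi_S\ne0$, $s>0$ and $\sigma=\min\{\sqrt s,\|\xi_S\|_H\}$. Then, with $\delta$ as in (1.4),*
$$\tfrac43\sqrt\epsilon\,\sigma(1+T)\le\delta\|\xi_S\|.$$

**Proof.** Put $a=\|\xi_S\|$ and $\rho=\|\xi\|/a\ge1$. Let $p=2m-1$ be the least odd positive integer with $p^2s\ge2\epsilon a^2$. We claim that
$$T\le m+\frac p2\log\frac4\epsilon+\log\rho. \tag{4.4}$$
This is clear if $k\le m$, since $T\le k$. If $k>m$, then $T\le m+T_m$, with $T_m$ as in Lemma 3.3. As $\log(4/\epsilon)>1$, we may also assume $2T_m>p$.

If $\zeta_m\le\epsilon$, then Lemma 3.3 with $q=Q_{m,\zeta_m}$ gives $s\le\epsilon a^2/p^2\le s/2$, which is false. Hence $\zeta_m>\epsilon$, and we may take $q=Q_{m,\epsilon}$. The function $\lambda^pe^{-2\lambda T_m}$ decreases on $[1,\infty)$, so Lemma 3.3 and (3.3) give
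$$\frac{2\epsilon a^2}{p^2}\le s\le\frac{\epsilon a^2}{p^2}+\frac\epsilon{4p^2}\Big(\frac4\epsilon\Big)^pe^{-2T_m}\|\xi_L\|^2.$$
Thus $T_m\le\frac p2\log(4/\epsilon)+\log\rho$, and (4.4) follows.

We have $\sigma\le\sqrt\epsilon\,a$. Moreover $p\sigma\le3\sqrt\epsilon\,a$. This is immediate for $p\le3$, and for $p\ge5$ the minimality of $p$ gives $p\sqrt s\le\frac53(p-2)\sqrt s<\frac53\sqrt{2\epsilon}\,a$. Since $1+m=\frac32+\frac p2$, (4.4) now yields
$$\sigma(1+T)\le\sqrt\epsilon\,a\Big(3+\frac32\log\frac4\epsilon+\log\rho\Big).$$
Multiply by $\frac43\sqrt\epsilon$ and use $4+2\log4<7$. ∎

If an iterate has only large zeros, $T$ can be bounded without reference to $s$. We write $\log^+t=\log\max\{t,1\}$.

**Lemma 4.4.** *Let $\xi_S\ne0$ and $0\le k\le N(\xi)$. If the polynomial $P_k$ of $\xi^{(k)}$ has no zero below $1$, then the sum $T$ of the reciprocals of its zeros satisfies*
$$T\le4+2\log^+\frac{\|\xi_L\|}{\|H\xi_S\|}.$$

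**Proof.** Assume $T>4$, and use the notation $F_2$ and $T_2$ from Lemma 3.3 and its proof. Then $k>4$ and $T_2\ge T-2>2$. By (2.1) with $z=HF_2(H)\xi$,
$$\sum_{i=1}^n\lambda_i^2P_k(\lambda_i)F_2(\lambda_i)\xi_i^2=0.$$
The product $P_kF_2=(1-\lambda/\zeta_1)(1-\lambda/\zeta_2)F_2^2$ is negative only on $(\zeta_1,\zeta_2)\subset[1,\infty)$. On that interval,
$$\lambda^2|P_kF_2|\le\lambda^3e^{-2\lambda T_2}\le e^{-2T_2}\le e^{4-2T}.$$
On $[0,\epsilon]$, (4.3) gives $P_kF_2\ge P_k^2\ge e^{-T}$. Hence $e^{-T}\|H\xi_S\|^2\le e^{4-2T}\|\xi_L\|^2$, which implies the bound. ∎

## 5. A characterization of the path

We begin with the best form of (1.3). The statements in this section hold for any $\lambda_r$, and in the proofs of the three theorems we scale so that $\lambda_r=1$.

**Theorem 5.1.** *Assume (1.2). Let $\omega(\epsilon)=\epsilon(1-\epsilon)^2/4$ for $\epsilon\le1/3$, and let $\omega(\epsilon)=1/27$ otherwise. Then, for every $k\ge0$,*
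$$\|\xi_L^{(k)}-\bar\xi^{(k)}\|_H\le\tfrac12\|\xi_S\|_H,\qquad \|\xi_L^{(k)}-\bar\xi^{(k)}\|^2\le\omega(\epsilon)\|\xi_S\|^2.$$

**Proof.** We may assume $k\ge1$ and $\xi_L\ne0$. Let $\bar P$ be the polynomial of $\bar\xi^{(k)}$, of degree $\min\{k,n_r\}$, and let $\bar\zeta\ge1$ be its least zero. Then
$$0\le\bar P(\lambda_i)\le1-\lambda_i/\bar\zeta,\qquad i>r. \tag{5.1}$$
Put $d=\xi_L^{(k)}-\bar\xi^{(k)}$, $b=\bar P(H)\xi_S$ and $c=\xi_S^{(k)}$. We have $d\in\mathcal K_k(\xi_L)$ and $d+c-b=\xi^{(k)}-\bar P(H)\xi\in\mathcal K_k(\xi)$. Applying (2.1) to both runs gives
$$\|d\|_H^2=\langle\xi_L^{(k)},d\rangle_H=\langle c,b-c\rangle_H=\tfrac14\|b\|_H^2-\|c-\tfrac12b\|_H^2\le\tfrac14\|b\|_H^2.$$
With (5.1), this proves the first bound. By Lemma 3.2, $\|d\|_H^2\ge\bar\zeta\|d\|^2$. Therefore
$$\|d\|^2\le\frac14\sum_{i>r}\frac{\lambda_i}{\bar\zeta}\Big(1-\frac{\lambda_i}{\bar\zeta}\Big)^2\xi_i^2.$$
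The second bound follows because $\omega(\epsilon)$ is the maximum of $t(1-t)^2/4$ on $[0,\epsilon]$. ∎

The next theorem is our main result.

**Theorem 5.2.** *Assume (1.2), and let $\eta$ be the decoupled path (2.4). Then, for every $s\ge0$,*
$$\|\Gamma_\xi(s)-\eta(s)\|\le5\sqrt\epsilon\,\|\xi\|, \tag{5.2}$$
$$\|\Gamma_\xi(s)_L-\eta(s)_L\|\le\tfrac32\sqrt\epsilon\,\|\xi_S\|. \tag{5.3}$$
*If in addition $\epsilon\le1/4$ and $\xi_S\ne0$, then, with $\delta$ as in (1.4),*
$$\|\Gamma_\xi(s)_S-\Gamma_{\xi_S}(s)\|\le\delta\|\xi_S\|. \tag{5.4}$$

**Proof.** The two paths agree if $\xi_S=0$, if $s=0$ or if $s\ge s_0(\xi)$, so we exclude these cases. Let $v=\Gamma_\xi(s)$, with $k$ and $\theta<1$ as in (2.2), and let $\phi$ be its polynomial.

We first prove (5.3). For every $l$,
$$s_l(\xi_L)\le s_l(\xi)\le s_l(\xi_L)+E.$$
The left inequality holds because $\xi_L^{(l)}\in\xi_L+\mathcal K_l(\xi_L)$. For the right one, apply the polynomial of $\bar\xi^{(l)}$ to $\xi$, and note that its values at the small eigenvalues lie in $[0,1]$.

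It follows that $\bar s=\theta s_{k-1}(\xi_L)+(1-\theta)s_k(\xi_L)$ satisfies $(s-E)_+\le\bar s\le s$. Also $\Gamma_{\xi_L}(\bar s)=\theta\bar\xi^{(k-1)}+(1-\theta)\bar\xi^{(k)}$, where both sides vanish if $k>n_r$. Theorem 5.1 and (2.3) give
$$\|v_L-\eta(s)_L\|_H\le\|v_L-\Gamma_{\xi_L}(\bar s)\|_H+\|\Gamma_{\xi_L}(\bar s)-\Gamma_{\xi_L}((s-E)_+)\|_H\le\tfrac12\sqrt E+\sqrt E.$$
Since $\lambda_r=1$ and $E\le\epsilon\|\xi_S\|^2$, this proves (5.3).

For (5.4), write $\phi=FR$ with $F$ as in (4.2). Let $j$ be the degree of $R$, let $w=F(H)\xi$, and let $\sigma$ be as in Lemma 4.3. We claim that
$$\|v_S-\Gamma_{w_S}(s)\|\le\sqrt\epsilon\,\sigma. \tag{5.5}$$
If $j=0$, then $v_S=w_S$ and $\|w_S\|_H^2\le s$, so the left-hand side vanishes.

Let $j\ge1$. Then $v=R(H)w\in w+\mathcal K_j(w)$. If $q$ has degree at most $j-1$, then $qF$ has degree at most $k-1$, and so
$$\langle v,q(H)w\rangle_H=\langle v,(qF)(H)\xi\rangle_H=s\,q(0).$$
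Since also $\|v\|_H^2\le s$, Lemma 3.1 shows that $v=\Gamma_w(s)$ and that this point is on edge $j$. Thus Lemma 4.2 applies. As $0<F\le1$ on $[0,\epsilon]$, it gives
$$s\le s_{j-1}(w_S)\le E,\qquad \|v_L\|_H^2\le\tfrac14s_{j-1}(w_S). \tag{5.6}$$
In particular $\sigma=\sqrt s$, so $\|Hv_S\|\le\sqrt\epsilon\|v_S\|_H\le\sqrt\epsilon\,\sigma$. The last assertion of Lemma 4.2 now gives (5.5).

Next let $G$ be diagonal, with entries $0$ for $i\le r$ and $\log F(\lambda_i)\le0$ for $i>r$. The curve $z(\tau)=\Gamma_{e^{\tau G}\xi_S}(s)$, $0\le\tau\le1$, joins $\Gamma_{\xi_S}(s)$ to $\Gamma_{w_S}(s)$. It satisfies $z(\tau)_L=0$ and, by (2.3), $\|z(\tau)\|_H\le\sigma$. Lemma 4.1 and (4.3) give
$$\|z'(\tau)\|=\|Gz(\tau)\|\le\tfrac43T\|Hz(\tau)\|\le\tfrac43T\sqrt\epsilon\,\sigma.$$
Integrating and adding (5.5), we find $\|v_S-\Gamma_{\xi_S}(s)\|\le\frac43\sqrt\epsilon\,\sigma(1+T)$. Lemma 4.3 then yields (5.4).

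Finally we prove (5.2). For $\epsilon\ge1/6$, (2.3) bounds its left-hand side by $2\|\xi\|\le5\sqrt\epsilon\|\xi\|$. For smaller $\epsilon$, we use that $a\mapsto a\big(7+2\log(\|\xi\|/(\epsilon a))\big)$ increases on $(0,\|\xi\|]$. For every $\epsilon\le1$ this gives
$$\delta\|\xi_S\|\le\epsilon\big(7+2\log(1/\epsilon)\big)\|\xi\|. \tag{5.7}$$
The function $\sqrt\epsilon\,(7+2\log(1/\epsilon))$ increases on $(0,1]$ and is less than $4.4$ at $\epsilon=1/6$. Since $1.5^2+4.4^2<25$, (5.2) follows from (5.3) and (5.4). ∎

For the iterates themselves we can say more. The passage from the first part of $\eta$ to the second is marked by the first zero of $P_k$ below $\lambda_r$.

**Theorem 5.3.** *Assume (1.2) with $\epsilon\le1/4$, and let $\xi_S\ne0$. For $0\le k\le N(\xi)$, let $j_k$ be the number of zeros of the polynomial of $\xi^{(k)}$ that are less than $\lambda_r$. Then $j_k$ is nondecreasing, $j_k\ge k-n_r$, and $j_k=0$ whenever $\|\xi^{(k)}\|_H>\|\xi_S\|_H$.*

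*(a) If $j_k=0$, then*
$$\|\xi_L^{(k)}-\bar\xi^{(k)}\|\le\tfrac12\sqrt\epsilon\,\|\xi_S\|,\qquad \|\xi_S^{(k)}-\xi_S\|\le\delta\|\xi_S\|,$$
*and, for each $i>r$,*
$$|\xi_i^{(k)}-\xi_i|\le\frac{\lambda_i}{\lambda_r}\min\Big\{k,\ 4+2\log^+\frac{\lambda_r\|\xi_L\|}{\|H\xi_S\|}\Big\}|\xi_i|. \tag{5.8}$$

*(b) If $j_k\ge1$, then*
$$\|\xi_L^{(k)}\|\le\frac{\sqrt\epsilon}{2(2j_k-1)}\|\xi_S\|,\qquad \|\xi_S^{(k)}-\Gamma_{\xi_S}(s_k(\xi))\|\le\delta\|\xi_S\|.$$

*In both cases,*
$$\min_{s\ge0}\|\xi^{(k)}-\eta(s)\|\le\Big(\tfrac12\sqrt\epsilon+\epsilon\big(7+2\log(1/\epsilon)\big)\Big)\|\xi\|. \tag{5.9}$$

**Proof.** The monotonicity of $j_k$ follows from interlacing. The vectors $y_l$ of Lemma 3.2 with $\zeta_l\ge1$ span a space of dimension $k-j_k$ on which $\|y\|_H\ge\|y\|$. No nonzero $y$ in this space has $y_L=0$. Hence $y\mapsto y_L$ maps it injectively into $\mathcal K_k(\xi_L)$, and $k-j_k\le n_r$. If $j_k\ge1$ and $s_k(\xi)>0$, then (5.6) gives $s_k(\xi)\le E$. This proves the statements on $j_k$.

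In case (a), the first bound follows from Theorem 5.1. For $i>r$ we have $1-T\lambda_i\le P_k(\lambda_i)\le1$. Thus (5.8) follows from $T\le k$ and Lemma 4.4. With $h=\|H\xi_S\|\le\epsilon\|\xi_S\|$, we also get
$$\|\xi_S^{(k)}-\xi_S\|\le Th\le h\big(4+2\log(\|\xi\|/h)\big)\le\delta\|\xi_S\|.$$
The last step uses that $h(4+2\log(\|\xi\|/h))$ increases on $(0,\|\xi\|]$.

In case (b), we may assume $\xi^{(k)}\ne0$. The second bound is (5.4). With $w$ as in the proof of Theorem 5.2, (5.6) and (3.3) give
$$4\|\xi_L^{(k)}\|^2\le s_{j_k-1}(w_S)\le\|Q_{j_k,\epsilon}(H)w_S\|_H^2\le\frac{\epsilon\|\xi_S\|^2}{(2j_k-1)^2}.$$

The points $\bar\xi^{(k)}+\xi_S$ and $\Gamma_{\xi_S}(s_k(\xi))$ both lie on $\eta$. Hence (a), (b) and (5.7) imply (5.9). ∎

The bound (5.8) is a counterpart of [7, Corollary 5.1] without the Vandermonde factor. Its hypothesis $j_k=0$ cannot be weakened to $k\le n_r$, as the first example in Section 6 shows. Part (b) shows that, for $k>n_r$, the bound on $\xi_L^{(k)}$ decreases like $1/(k-n_r)$, whereas (1.3) remains constant.

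The examples in [7] also exhibit a hierarchy of gaps. Theorem 5.2 extends to this situation with no dependence on the number of groups.

**Corollary 5.1.** *Let $0<\epsilon\le1$ and $0=r_0<r_1<\dots<r_M=n$, and suppose that $\lambda_{r_m+1}\le\epsilon\lambda_{r_m}$ for $m=1,\dots,M-1$. Let $\xi_{[m]}$ keep the components $r_{m-1}+1,\dots,r_m$ of $\xi$ and be zero elsewhere. Put $E_m=\sum_{l>m}\|\xi_{[l]}\|_H^2$. Then, for every $s\ge0$,*
$$\Big\|\Gamma_\xi(s)-\sum_{m=1}^M\Gamma_{\xi_{[m]}}\big((s-E_m)_+\big)\Big\|\le10\sqrt\epsilon\,\|\xi\|.$$

**Proof.** The difference vanishes for $s\ge E_0$. Otherwise choose $m$ with $E_m\le s\le E_{m-1}$. The sum in the statement then equals
$$z=\Gamma_{\xi_{[m]}}(s-E_m)+\sum_{l>m}\xi_{[l]}.$$
Put $u=\sum_{l\ge m}\xi_{[l]}$. Theorem 5.2 for $\xi$ with $r=r_{m-1}$ gives $\|\Gamma_\xi(s)-\Gamma_u(s)\|\le5\sqrt\epsilon\|\xi\|$, and this difference is zero if $m=1$. Theorem 5.2 for $u$ with $r=r_m$ gives $\|\Gamma_u(s)-z\|\le5\sqrt\epsilon\|u\|$, and this difference is zero if $m=M$. Adding the two bounds completes the proof. ∎

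In particular, suppose that $\lambda_{i+1}\le\epsilon\lambda_i$ for every $i$. Then, for every $\xi$, the path is within $10\sqrt\epsilon\|\xi\|$ of the polygon that sets the components of $\xi$ to zero one at a time.

## 6. Sharpness of the bounds

The constants for the large eigenvalues are determined by an example in two dimensions.

**Proposition 6.1.** *For every $\epsilon\in(0,1]$, the constant $\omega(\epsilon)$ in Theorem 5.1 is attained. Moreover, the supremum of $\min_s\|\xi^{(k)}-\eta(s)\|/\|\xi\|$ over all $k$ and all problems satisfying (1.2) with $\xi\ne0$ is $(\frac12+o(1))\sqrt\epsilon$ as $\epsilon\to0$.*

**Proof.** Let $r=1$, $\lambda=(1,t)^T$ and $\xi=(t^{3/2},1)^T$, where $t=\min\{\epsilon,1/3\}$. The first steplength is $\xi^TH^2\xi/\xi^TH^3\xi=(1+t)/(2t)$. Hence
$$\xi^{(1)}=\frac{1-t}2\,(-\sqrt t,\ 1)^T,\qquad \bar\xi^{(1)}=0,$$
which gives equality in the second bound of Theorem 5.1.

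The first component of $\eta$ is nonnegative. For $\epsilon\le1/3$, the relative distance from $\xi^{(1)}$ to $\eta$ is therefore at least $\frac12\sqrt\epsilon(1-\epsilon)/\sqrt{1+\epsilon^3}$. The matching upper bound is (5.9). ∎

In this example $k=n_r=1$, and yet the second component is more than halved, however small $\epsilon$ is. The next example shows that the logarithm in $\delta$ is needed, in its dependence on $\epsilon$ as well as on $\|\xi\|/\|\xi_S\|$.

**Proposition 6.2.** *For every $\epsilon\in(0,1/36]$ and $\beta\ge1$, there are a problem satisfying (1.2), with $\|\xi_L\|=\beta$ and $\|\xi_S\|=1$, and an iteration $k$ such that*
$$\|\xi_S^{(k)}-\Gamma_{\xi_S}(s_k(\xi))\|\ge\tfrac1{125}\min\{1,\delta\}.$$

**Proof.** Let $k=\lfloor\log(\beta^2/\epsilon)/\log36\rfloor\ge1$, $r=k+1$ and $n=r+1$. Put $\lambda_n=\epsilon$, $\xi_n=1$ and
$$\lambda_i=\frac32+\frac12\cos\frac{(2i-1)\pi}{2r},\qquad \xi_i=\frac\beta{\sqrt r},\qquad i=1,\dots,r.$$
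Expand $P_k(\lambda)=\sum_{l=0}^kc_lC_l(2\lambda-3)$. The discrete orthogonality of the Chebyshev polynomials gives
$$A:=\frac1r\sum_{i\le r}P_k(\lambda_i)^2=c_0^2+\frac12\sum_{l=1}^kc_l^2.$$
Since $P_k(0)=1$ and $|C_l(-3)|\le6^l/2$ for $l\ge1$, the Cauchy–Schwarz inequality gives
$$1\le A\Big(1+\frac12\sum_{l=1}^k36^l\Big)\le36^kA.$$
Thus $s_k(\xi)\ge\beta^2A\ge\epsilon=\|\xi_S\|_H^2$, and so $\Gamma_{\xi_S}(s_k(\xi))=\xi_S$.

The zeros of $P_k$ lie in $[\epsilon,2]$, so $0\le\xi_n^{(k)}\le e^{-k\epsilon/2}$. Using $k\ge\log(\beta/\epsilon)/(2\log36)$ and $1-e^{-x}\ge(1-e^{-1})\min\{1,x\}$, we obtain
$$\|\xi_S^{(k)}-\xi_S\|\ge\tfrac1{25}\min\{1,\epsilon\log(\beta/\epsilon)\}.$$
Finally, $\|\xi\|\le\sqrt2\,\beta$ and $\beta/\epsilon\ge36$ imply $\delta\le5\epsilon\log(\beta/\epsilon)$. ∎

## 7. Summary and discussion

When the spectrum has a gap of ratio $\epsilon$, the conjugate-gradient path agrees, up to $5\sqrt\epsilon$ times the initial error, with the path obtained by treating the two groups of eigenvalues in turn. This extends Forsgren's theorem from the components of the large eigenvalues to the entire iterate at every iteration, and the order $\sqrt\epsilon$ is best possible. The uniformity rests on two facts. Rescaling the starting vector moves a point of the path at a speed governed by the current error (Lemma 4.1). That error decreases fast enough to offset the growing number of large zeros (Lemma 4.3).

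The errors in our bounds are measured against the initial error. The results thus describe the route that the iterates take, and they complement estimates of the number of iterations such as those in [1, 2, 15]. Rounding errors can delay convergence considerably when there are large outlying eigenvalues [4]. Since our bounds do not count iterations, it is natural to ask whether a similar description of the path holds in finite precision. We leave this question open.
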